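# Marginal Reputation under Strategic Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** Luo and Wolitzky (2025) show that, in supermodular games, a patient player with public actions and private signals secures the commitment payoff from a monotone strategy in every Nash equilibrium. They suggest that three rounds of deleting dominated strategies can replace equilibrium. We determine how far equilibrium can be relaxed when actions are perfectly observed and there is one commitment type, which uses every action and has prior $\mu$. Let the short-run players choose pure best responses to a common conjecture that mixes $N$ monotone strategies. For generic payoffs, if such mixtures can confound the commitment type, the worst-case delay in building a reputation is asymptotic to $\log N\cdot\log(1/\mu)/J$ as $N\to\infty$ and then $\mu\to0$, for an explicit constant $J$. If the confound is harmful and $\mu$ is small, imitation secures the commitment payoff if and only if $(1-\delta)\log N\to0$. Further rounds of deletion do not help when the short-run action matters enough to the long-run player. In a trust game where she does not observe her opponents' actions, the commitment payoff also fails in correlated equilibrium.

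**Keywords.** Reputation, rationalizability, correlated equilibrium, confound-defeating, soft covering.

## 1 Introduction

This paper asks how much short-run players must know about a long-run player's plans before she can earn a reputation for responding to private information. Suppose she wants to be known for fighting exactly when she detects an attack. Her opponents see how often she fights, but not what she detected, so they might think she fights at random. Luo and Wolitzky (2025, henceforth LW) exclude this inference in Nash equilibrium. When her payoff is supermodular, a rational player uses only monotone rules, and only one monotone rule produces a given frequency of fighting.

Classical reputation bounds do not need equilibrium: two rounds of deleting dominated strategies suffice (Watson, 1993). LW close by remarking that their results need three. The first round removes long-run strategies with an undetectable improvement, the second retains best responses to the survivors, and in the third the long-run player exploits these responses.

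In the games studied here, this is right if the short-run players respond to a single surviving strategy. But iterated dominance retains best responses to *mixtures* of surviving strategies, and a mixture of monotone rules need not be monotone. "Always fight" and "never fight" are both monotone, and mixing them gives the very confound that was to be excluded. In Nash equilibrium the problem does not arise, because all the rules she mixes over are optimal against the same continuation payoffs.

Our main result measures how much of this uncertainty a reputation can withstand. We study strictly supermodular games with perfectly observed actions and one monotone commitment type that uses every action. The short-run players use pure strategies and share $N$ hypotheses about the rational type. If the long-run player imitates the commitment type, the expected number of periods in which they fail to best respond to it is at most a constant times $\log(N+1)\log(e/\mu)$. For generic payoffs, whenever a confound exists, this product is the right order as $N\to\infty$ and then $\mu\to0$, and we find the leading constant. For small $\mu$ and a harmful confound, LW's bound therefore tolerates a number of hypotheses that is subexponential in the horizon $1/(1-\delta)$, and no more.

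We then show that more rounds of reasoning need not help. Under a condition on stakes, with $\mu$ small and $\delta$ large, every monotone strategy is rationalizable. For open sets of parameters in LW's deterrence and trust games, a short-run strategy that holds the long-run player to her minmax payoff is then rationalizable too. The same conclusion holds in their persuasion example near the Bayesian persuasion solution, at every discount factor. Nor need a common prior help. In the trust game, if the long-run player does not observe her opponents' actions, a sunspot that is misread with probability of order $\mu$ overturns their bound.

**Related Literature.** The reputation bounds of Fudenberg and Levine (1989, 1992) were extended beyond equilibrium by Watson (1993) and Battigalli and Watson (1997). We give the short-run players a common conjecture, so heterogeneous beliefs play no role. Under such a conjecture the entropy argument of Gossner (2011) bounds errors in forecasting *actions* independently of $N$. The dependence on $N$ comes from the need to forecast the mapping from signals to actions.

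The closest mathematical precedent is Lattimore, Hutter, and Sunehag (2013). They bound a Bayesian forecaster's cumulative expected information gain by the prior entropy divided by the prior weight of the truth. For a uniform prior on $K$ hypotheses, they show that the worst case has order $\log^2K$. Part (1) of our Theorem 1 rests on a version of their upper bound for arbitrary priors, proved by the Garsia–Neveu stopping argument. The sharp constant needs a different potential function and a matching construction. The construction uses soft covering (Wyner, 1975; Han and Verdú, 1993). Theorem 2 uses promised payoffs as in Fudenberg and Levine (1994).

**Organization.** Section 2 gives two examples and Section 3 the model. Section 4 proves the delay theorem. Section 5 treats further rounds of deletion. Section 6 discusses the scope of the results. References to LW use the numbering of their 2024 arXiv version.

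## 2 Motivating Examples

Both games are taken from LW.

### 2.1 Deterrence without Equilibrium

Each short-run player Cooperates or Defects. The long-run player sees a signal, $c$ or $d$, that matches his action with probability $p>1/2$. She then Accommodates or Fights.

| | Short-run payoff: Cooperate | Short-run payoff: Defect | Long-run payoff: $c$ | Long-run payoff: $d$ |
|---|---|---|---|---|
| Accommodate | $1$ | $1+g$ | $1$ | $y$ |
| Fight | $-l$ | $0$ | $x$ | $0$ |

Here $g,l,x,y>0$ and $x+y<1$. With probability $\mu$ she is committed to fighting exactly after $d$. Assume that Cooperate is the unique best response to this rule. LW show that her payoff in any Nash equilibrium is at least $p$ in the patient limit.

**Proposition 1.** *Suppose $px>1/2$. If $\mu$ is small and $\delta$ is close to $1$, defecting at every history is rationalizable. The long-run player's best response to this strategy earns her minmax payoff, $1-p+py$.*

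The defectors believe that the rational type follows a fixed schedule of fights, but they do not know which one. Their uncertainty makes the schedule look just like the commitment type's record, so they never update about her type. Each schedule is optimal if she expects to be rewarded for keeping to it, and those rewards can be rationalized in turn. Section 5 gives the proof.

### 2.2 Trust with a Misread Sunspot

Each period the state is good or bad with equal probability. The long-run player sees it and chooses effort $H$ or $L$, while the short-run player decides whether to trust her. Trusting pays him $2$ if the state is good and effort is $H$, and $-1$ otherwise. Not trusting pays him $0$.

She gains $2$ from being trusted. Effort $H$ costs her $1$ in the good state. In the bad state it costs $1+w$ if she is trusted and $1+z$ if not, where $w,z>0$. The commitment type plays $H$ exactly in the good state. LW's bound is $3/2$, and the minmax payoff is $0$.

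Now add a payoff-irrelevant sunspot. Each period the long-run player sees an independent fair draw $k_t\in\{H,L\}$. The short-run players see the current and past values of a sequence $(k'_t)$. With probability $1-\varepsilon$ the two sequences coincide, and with probability $\varepsilon$ they are independent copies. Only efforts are public. In particular, she does not observe whether she was trusted.

When $\varepsilon=0$ this is public randomization, and LW's theorem applies. Let
$$v_\varepsilon=\tfrac14\big[(1-\varepsilon)(2-w)-\varepsilon(2+z)\big]<\tfrac12 .$$

**Proposition 2.** *Suppose $w<2$, $\varepsilon>0$, $v_\varepsilon>0$, and $\mu\le\varepsilon/(2+\varepsilon)$. For all $\delta$ close to $1$ there is a Nash equilibrium of this game, with long-run payoff converging to $v_\varepsilon$ as $\delta\to1$.*

The error probability can be as small as $2\mu/(1-\mu)$. Raising it brings $v_\varepsilon$ arbitrarily close to the minmax payoff.

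*Proof.* The rational type plays $a_t=k_t$, and plays $L$ forever if she has ever deviated. Short-run player $t$ trusts if and only if $k'_t=H$ and all past efforts matched $k'$.

His gain from trusting is $3\Pr(\text{good},H)-1$. This is $1/2$ against the commitment type and $-1/4$ against a rational type with an independent sunspot. Both generate fair independent efforts, so their odds stay at $\mu:(1-\mu)\varepsilon$. The assumption on $\mu$ makes the average gain against these two nonpositive. A rational type who shares his sunspot contributes nothing after a mismatch, and a gain of $-1$ when $k'_t=L$. So he is willing not to trust in those cases. In the remaining case she contributes a gain of $1/2$, and she is more likely than the other rational type because $v_\varepsilon>0$ implies $\varepsilon<1/2$. So he trusts.

The long-run player never learns whether the sunspots coincide. If they do not, she is trusted in period $t$ with probability $2^{-t-1}$, whatever she does. Her expected period-$t$ payoff is thus $v_\varepsilon+O(2^{-t})$ if she obeys, and at most $O(2^{-t})$ after a deviation. A first deviation gains $O(1-\delta)$ and loses $\delta v_\varepsilon-O(1-\delta)$. ∎

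## 3 Model

### 3.1 The Stage Game

The short-run player chooses $b\in B$. The long-run player sees only a signal $\theta\in\Theta$, drawn from $\rho(\cdot|b)$, and chooses $a\in A$. All sets are finite. The long-run and short-run payoffs are $u_1(\theta,a,b)$ and $u_2(\theta,a,b)$. Only $a$ becomes public. This covers LW's games with one strategic short-run player and perfectly observed long-run actions.

A stage strategy is a map $s:\Theta\to\Delta(A)$. Against $b$ it yields expected payoffs $u_i(s,b)$ and the *marginal* $\phi_b(s)=\sum_\theta\rho(\theta|b)s(\theta)$. Let $BR(s)$ be the set of pure short-run best responses.

The sets $\Theta$ and $A$ are totally ordered. A strategy $s$ is *monotone* if every action it uses at a higher signal is weakly above every action it uses at a lower one. The compact set of monotone strategies is $\mathcal M$. The commitment type plays $s^*$, and we write $\phi_b^*=\phi_b(s^*)$.

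**Assumption 1.** *For each $b$, $\rho(\cdot|b)$ has full support and $u_1(\cdot,\cdot,b)$ is strictly supermodular. The strategy $s^*$ is monotone and uses every action.*

We use the following fact (LW, Lemma 6). For each $b$, a strategy is monotone if and only if it uniquely maximizes $u_1(\cdot,b)$ among strategies with the same marginal. In particular,
$$s\in\mathcal M\ \text{ and }\ \phi_b(s)=\phi_b^*\quad\Longrightarrow\quad s=s^*.\tag{1}$$
The commitment payoff is $V=\min_{b\in BR(s^*)}u_1(s^*,b)$.

### 3.2 The Repeated Game

The long-run player has discount factor $\delta$. She is committed to $s^*$ with probability $\mu\in(0,1)$ and is otherwise rational. The benchmark is the following.

**Theorem 0** (LW, Theorem 1 and Proposition 6). *In the games above that belong to LW's model, her lowest Nash equilibrium payoff has limit inferior at least $V$ as $\delta\to1$.*

A long-run strategy $\sigma$ maps public histories to stage strategies. It is *monotone* if $\sigma(h)\in\mathcal M$ for all $h$, so that no history admits an undetectable improvement. A short-run strategy $\tau$ maps public histories to $B$.

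A *conjecture* is a distribution over strategies of the rational type, shared by all short-run players. An *$N$-conjecture* is supported on at most $N$ monotone strategies, called *hypotheses*. Given a conjecture and earlier short-run play, Bayes' rule gives an expected stage strategy $\bar s(h)$, the *forecast*. It is defined at every history because each $\phi_b^*$ has full support. The strategy $\tau$ is a *best response* if $\tau(h)\in BR(\bar s(h))$ for all $h$.

Let $\mathbb Q$ be the distribution of play when $s^*$ is always played against $\tau$. Call period $t$ *bad* if $b_t\notin BR(s^*)$. We study two worst cases over $N$-conjectures and best responses:

- the *delay* $T(N,\mu)$, the supremum of the $\mathbb Q$-expected number of bad periods;
- the *guarantee* $U_\delta(N,\mu)$, the infimum of her normalized discounted payoff under $\mathbb Q$.

## 4 The Delay Theorem

### 4.1 Confounding by Mixtures

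Forecasts lie in the convex hull $\mathcal C$ of $\mathcal M$. Define
$$\mathcal C_b=\{s\in\mathcal C:\phi_b(s)=\phi^*_b\},\qquad B^c=\{b: b\in BR(s)\text{ for some }s\in\mathcal C_b\},$$
and let $V^c=\min_{b\in B^c}u_1(s^*,b)$. Then $BR(s^*)\subseteq B^c$ and $V^c\le V$. Constant strategies are monotone, so $\mathcal C_b$ always contains the strategy that draws from $\phi_b^*$ regardless of the signal.

**Definition 1.** The game is *regular* if each $b\in B^c$ is the unique best response to some $s\in\mathcal C_b$.

Regularity fails only if $\max_{s\in\mathcal C_b}\min_{b'\ne b}[u_2(s,b)-u_2(s,b')]=0$ for some $b$. Adding a constant to $u_2(\cdot,\cdot,b)$ shifts this quantity one for one, so almost every $u_2$ is regular. The games of Section 2 are regular, with $B^c=B$.

### 4.2 The Cost of a Confound

When hypotheses prescribe different marginals, the record helps to tell them apart. For $s\in\mathcal C$, let
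$$I_b(s)=\min\Big\{\int \mathrm{KL}\big(\phi_b(s')\,\|\,\phi_b^*\big)\,d\nu(s')\ :\ \nu\in\Delta(\mathcal M),\ \int s'\,d\nu=s\Big\},$$
where KL is relative entropy. For $s\in\mathcal C_b$, this is the least information that one period's action reveals about a monotone rule drawn from a lottery with mean $s$.

As the convex envelope of a continuous function on a compact set, $I_b$ is convex, bounded, and lower semicontinuous, and the minimum is attained by a finite lottery. By (1), $I_b(s)=0$ only at $s=s^*$.

**Definition 2.** The *confounding cost* of $b$ is
$$J(b)=\inf\Big\{\int_0^1 I_b(s(r))\,\frac{dr}{r}\ :\ s:[0,1]\to\mathcal C_b\text{ measurable},\ b\in BR\Big(\int_0^1s(r)\,dr\Big)\Big\},$$
with $\inf\emptyset=\infty$. Let $J=\min_{b\notin BR(s^*)}J(b)$.

If $b\notin BR(s^*)$, then $J(b)>0$. Indeed, by Jensen's inequality it is at least the minimum of $I_b$ on $\{s\in\mathcal C_b:b\in BR(s)\}$, a compact set that excludes $s^*$.

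In a regular game, $J(b)<\infty$ for each $b\in B^c$. To see this, take an element of $\mathcal C_b$ whose unique best response is $b$, and let $s(r)$ equal it except on a short interval near $0$, where $s(r)=s^*$.

### 4.3 Delay Bounds

**Theorem 1.** *Under Assumption 1:*

1. *There is a constant $C$, depending only on the stage game and $s^*$, such that for all $N$ and $\mu$,*
$$T(N,\mu)\le C\log(N+1)\log(e/\mu).$$

*If the game is regular and $B^c\ne BR(s^*)$, then also:*

2. *For every $\mu$, $\ \displaystyle\limsup_{N\to\infty}\frac{T(N,\mu)}{\log N\,\log(1/\mu)}\le\frac1J$.*

3. *$\displaystyle\lim_{\mu\to0}\ \liminf_{N\to\infty}\frac{T(N,\mu)}{\log N\,\log(1/\mu)}=\frac1J$.*

The two logarithms multiply for the following reason. A group of hypotheses can sustain a confound until the record has revealed about $\log N$ units of information about its members. The group can then be refuted, and a less likely group that has so far imitated $s^*$ takes over. About $\log(1/\mu)$ such handovers fit before the commitment type dominates.

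For the constant, let $r$ be the share of the surviving weight that will outlast a given group. This share grows exponentially over time, so the group spends time proportional to $dr/r$ at share $r$. Definition 2 minimizes the information it reveals over its lifetime.

*Proof.* In Steps 1 and 2, fix an $N$-conjecture and a best response. Hypothesis $i=1,\dots,N$ prescribes $s^i_t$ at the current history, and $i=0$ denotes the commitment type.

*Step 1: The Uniform Bound.* Let $\pi_t$ be the posterior over $i$, and define
$$d_t=\mathrm{KL}\big(\phi^*_{b_t}\|\phi_{b_t}(\bar s_t)\big),\qquad c_t=\sum_i\pi_t(i)\,\mathrm{KL}\big(\phi_{b_t}(s^i_t)\|\phi_{b_t}(\bar s_t)\big).$$
By Pinsker's inequality,
$$\sum_i\pi_t(i)\|\phi_{b_t}(s_t^i)-\phi^*_{b_t}\|_1\le\sqrt{2c_t}+\sqrt{2d_t}.$$
By (1) and compactness of $\mathcal M$, a small left side forces $\bar s_t$ to be near $s^*$, and then $BR(\bar s_t)\subseteq BR(s^*)$. So there is $\kappa>0$ such that $c_t+d_t\ge\kappa$ in every bad period.

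The short-run players' belief $\mathbb P$ over play satisfies $\mathbb P\ge\mu\mathbb Q$. As in Gossner (2011), the chain rule for relative entropy gives
$$\mathbb E^{\mathbb Q}\sum_td_t\le\log(1/\mu).\tag{2}$$

Next, $c_t$ is the $\mathbb P$-expected fall in the entropy of $\pi_t$. Hence $\mathbb E^{\mathbb P}[\sum_{t'\ge t}c_{t'}\mid h^t]\le E$, where $E=\log(N+1)$. Let $Z=\sum_tc_t$ and $F(\xi)=\mathbb E^{\mathbb P}(Z-\xi)^+$ for $\xi\ge0$. The first $t$ with $c_0+\dots+c_t>\xi$ is a stopping time, and conditioning on it gives
$$F(\xi)\le E\,\mathbb P(Z>\xi)=-E\,F'(\xi),$$
where $F'$ is the right derivative. Since $F(0)\le E$, we get $F(\xi)\le Ee^{-\xi/E}$. Taking $\xi=E\log(1/\mu)$ yields
$$\mathbb E^{\mathbb Q}Z\le\xi+F(\xi)/\mu\le E\log(e/\mu).$$
With (2), this proves part (1) for $C=3/\kappa$.

*Step 2: The Sharp Upper Bound.* Let $\ell^i_t(a)=\phi_{b_t}(s_t^i)[a]/\phi^*_{b_t}[a]$, which is at most $\bar\ell=\max_{a,b}1/\phi_b^*[a]$. For $i\ge1$, let $m_t^i$ be the unconditional prior probability of $i$ multiplied by $\prod_{t'<t}\ell^i_{t'}(a_{t'})$. Each $m^i_t$ is a $\mathbb Q$-martingale, as is $M_t=\sum_{i\geq1} m_t^i$, with $M_0=1-\mu$. The posterior is proportional to $(\mu,m^1_t,\dots,m^N_t)$.

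For $K\ge1$ and $\gamma\in(0,1/2)$, define
$$X_t(\zeta)=\mu+\sum_{i\ge1}\frac{m_t^i}{1+\zeta(m_t^i)^\gamma},\qquad \Phi_t=\frac1\gamma\int_{\gamma/K}^\infty\log\frac{X_t(\zeta)}{\mu}\,\frac{d\zeta}{\zeta}\ \ge0 .$$
Roughly, $X_t(\zeta)$ counts the commitment type and those hypotheses whose individual weights are still below $\zeta^{-1/\gamma}$. The next lemma is proved in the Appendix.

**Lemma 1.** *The process $\Phi_t$ is a $\mathbb Q$-supermartingale. Given $\mu$, $K$, and $J'<J$, there is $\gamma$, independent of $N$, the conjecture, and the best response, such that $\Phi_t-\mathbb E^{\mathbb Q}[\Phi_{t+1}|h^t]\ge J'$ in every bad period with $M_t\le K$.*

We have $X_0(\zeta)\le1$ and $X_0(\zeta)-\mu\le\sum_i(m^i_0)^{1-\gamma}/\zeta\le N^\gamma/\zeta$. Splitting the integral at $\zeta=N^\gamma$ gives
$$\Phi_0\le\log N\,\log(1/\mu)+\gamma^{-1}\big[\log(K/\gamma)\log(1/\mu)+1/\mu\big].$$
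By Lemma 1, for $0<J'<J$, the expected number of bad periods before $M_t$ first exceeds $K$ is at most $\Phi_0/J'$.

The martingale $M_t$ ever exceeds $K$ with probability at most $1/K$. When it first does, the commitment type has posterior at least $\mu/(1+K\bar\ell)$. Applying part (1) from that history on,
$$\limsup_{N\to\infty}\frac{T(N,\mu)}{\log N}\le\frac{\log(1/\mu)}{J'}+\frac CK\log\frac{e(1+K\bar\ell)}{\mu}.$$
Letting $K\to\infty$ and $J'\to J$ proves part (2).

*Step 3: Constructing the Conjecture.* Fix $b\in B^c\setminus BR(s^*)$ and $\eta>0$. We first discretize Definition 2; the proof is in the Appendix.

**Lemma 2.** *There are $q\in(1/e,1)$, an integer $k$, and $s_0,\dots,s_{k-1}\in\mathcal C_b$ such that $b$ is the unique best response to*
$$\hat s=\sum_{j<k}(1-q)q^js_j+q^ks^*,$$
*and $S=\sum_jI_b(s_j)$ satisfies $S\log(1/q)\le J(b)+\eta$.*

Let $\nu_j$ be a finite lottery attaining $I_b(s_j)$. Suppose $\mu<q^k$, and set
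$$\Gamma=\Big\lfloor\frac{\log(1/\mu)}{\log(1/q)}\Big\rfloor,\qquad N'=\Big\lfloor\frac{N-1}{\Gamma}\Big\rfloor,\qquad n=\Big\lfloor\frac{\log N'}{S+\eta}\Big\rfloor.$$
Form groups $g=0,\dots,\Gamma-1$ of $N'$ hypotheses each. The members of group $g$ share unconditional probability $(1-q)q^g$ equally. The remaining rational probability, $q^\Gamma-\mu$, goes to a hypothesis that always plays $s^*$.

Time is divided into phases $g=0,\dots,\Gamma-k$ of length $n$, separated by pauses of length $\lceil\sqrt n\rceil$. Each hypothesis is a fixed list of stage strategies, and it plays $s^*$ except as follows.

- In phase $g$, for each $j<k$, the members of group $g+j$ play strategies drawn in advance from $\nu_j$, independently across members and periods.
- In the pause after phase $g$, group $g$ plays one fixed action regardless of the signal.

All these hypotheses are monotone. Under $\mathbb Q$, group $g$ is refuted during its pause with probability tending to $1$ as $N\to\infty$.

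*Step 4: Verifying the Forecasts.* Let $(a_t)$ be independent draws from $\phi_b^*$, one for each period in a phase. Let $L^i_t$ be the product of $\phi_b(s^i_{t'})[a_{t'}]/\phi^*_b[a_{t'}]$ over phase periods $t'<t$. The following lemma is proved in the Appendix.

**Lemma 3.** *The lists can be chosen so that, with probability $1-o(1)$ as $N\to\infty$,*
$$\frac1{N'}\sum_{i\in\text{group }g+j}L^i_t\,s^i_t=s_j+o(1)$$
*uniformly over phases $g$, periods $t$ in phase $g$, and $j<k$.*

Generate $\mathbb Q$ by using $a_t$ as the action in each phase period in which $b$ is played. Consider the event in Lemma 3, intersected with the event that all groups are refuted on schedule. Take a period in phase $g$, and suppose $b$ was played in all earlier phase periods.

Groups before $g$ have weight zero. A member $i$ of group $g+j$ has weight $(1-q)q^{g+j}L^i_t/N'$, because periods in which it plays $s^*$ contribute a factor of $1$. Everything else plays $s^*$ and has total weight $q^{g+k}$. The forecast is therefore $\hat s+o(1)$, and $b$ is the unique best response.

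By induction, $b$ is played throughout every phase. Hence
$$\liminf_{N\to\infty}\frac{T(N,\mu)}{\log N}\ge\frac{\Gamma-k+1}{S+\eta}.$$
After division by $\log(1/\mu)$, the right side converges as $\mu\to0$ to $1/[(S+\eta)\log(1/q)]\ge1/(J(b)+2\eta)$. Choose $b$ with $J(b)=J$ and let $\eta\to0$. Together with part (2), this proves part (3). ∎

The constant can be computed in the trust game. An element of $\mathcal C_b$ is described by the probability $\beta/2$ of $H$ in the bad state, with $\beta\in[0,1]$. Not trusting is optimal when $\beta\ge2/3$. A lottery over monotone rules yields $\beta$ when its probability of $H$ has mean $1/2$ and mean absolute deviation $\beta/2$. By convexity,
$$I_b=\tfrac{1+\beta}2\log(1+\beta)+\tfrac{1-\beta}2\log(1-\beta).$$
The Lagrange condition in Definition 2 gives $\beta(r)=\tanh(\lambda r)$, where $\lambda>0$ solves $\log\cosh\lambda=2\lambda/3$. Thus
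$$J=\int_0^\lambda\Big(\tanh\xi-\frac{\log\cosh\xi}{\xi}\Big)d\xi\approx0.54 .$$

### 4.4 Payoff Bounds

**Corollary 1.** *Suppose the game is regular and $V^c<V$. There is $\bar\mu>0$ such that, for any fixed $\mu<\bar\mu$ and any $N=N(\delta)$, as $\delta\to1$:*

1. *$U_\delta(N,\mu)\to V$ if and only if $(1-\delta)\log N\to0$.*
2. *$U_\delta(N,\mu)\to V^c$ if and only if $(1-\delta)\log N\to\infty$.*

*Proof.* If $b\notin B^c$, the compact set $\{s\in\mathcal C:b\in BR(s)\}$ misses $\mathcal C_b$. So $d_t$ is bounded away from zero whenever $b_t\notin B^c$, and by (2) such periods cost $O(1-\delta)$ in total. Any $n'$ bad periods have discounted weight at most $1-\delta^{n'}$. By Jensen's inequality,
$$U_\delta(N,\mu)\ge V^c+\delta^{T(N,\mu)}(V-V^c)-O(1-\delta).$$
Also $U_\delta\le V$, because the conjecture may be concentrated on $s^*$.

Now apply Steps 3 and 4 to an action $b$ attaining $V^c$, with $\eta=1$ and $\bar\mu=q^k$. Let all hypotheses play $s^*$ after phase $0$, and break ties against the long-run player. As $N\to\infty$, uniformly in $\delta$,
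$$U_\delta(N,\mu)\le V^c+\delta^{n}(V-V^c)+o(1),\qquad n\sim\frac{\log N}{S+1}.$$
Since $T(N,\mu)=O(\log(N+1))$, these bounds give both equivalences. ∎

## 5 Further Rounds of Deletion

### 5.1 Games with High Stakes

Corollary 1 concerns the third round of deletion. Later rounds might seem to remove the hypotheses that cause the delay. We now give a condition under which they remove none.

Following Bernheim (1984) and Pearce (1984), call a strategy *rationalizable* if it belongs to one of a pair of sets, one for each side, such that every member of each set is a best response to a conjecture concentrated on the other. Such strategies survive any number of rounds of deleting strictly dominated strategies.

Let $\Psi(b)$ be the set of *price vectors* $\psi\in\mathbb R^A$ such that
$$\sum_\theta\rho(\theta|b)\max_a\,[u_1(\theta,a,b)-\psi(a)]=0$$
and every action attains the maximum for some $\theta$. This set is bounded.

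**Definition 3.** Actions $\bar b,\underline b\in B^c$ have *high stakes* if
$$v_+:=\inf_{\psi\in\Psi(\bar b),\,a}\psi(a)\ >\ v_-:=\sup_{\psi\in\Psi(\underline b),\,a}\psi(a).$$

The condition says that the choice between $\bar b$ and $\underline b$ matters more to the long-run player than her own action does. For instance, suppose $u_1$ is within $\varepsilon$ of a function of $b$ alone. Then all prices in $\Psi(b)$ are within $O(\varepsilon)$ of that function, so the condition holds for small $\varepsilon$ if the function is larger at $\bar b$ than at $\underline b$.

**Theorem 2.** *Suppose the game is regular and $\bar b,\underline b$ have high stakes. If $\mu$ is small and $\delta$ is close to $1$, then every monotone long-run strategy is rationalizable, and so is every short-run strategy with values in $\{\bar b,\underline b\}$.*

In these games, requiring the hypotheses to be rationalizable changes neither Theorem 1(3) nor Corollary 1. Moreover, against the rationalizable strategy of always playing $\underline b$, the long-run player can earn only $\max_su_1(s,\underline b)$.

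*Proof.* *Step 1: The Short-Run Players.* For $b\in\{\bar b,\underline b\}$, choose $s_b\in\mathcal C_b$ with unique best response $b$, and a finite lottery $\nu_b$ on $\mathcal M$ with mean $s_b$. Take $\mu$ small enough that $b$ remains the best response to $\mu s^*+(1-\mu)s_b$.

Given $\tau$ with values in $\{\bar b,\underline b\}$, consider the conjecture that draws $\sigma(h)$ from $\nu_{\tau(h)}$, independently across histories. Every history is then equally likely under the two types, so the posterior stays at $\mu$. The draw at $h$ is independent of reaching $h$. So the forecast is $\mu s^*+(1-\mu)s_{\tau(h)}$, and $\tau$ is a best response.

*Step 2: The Long-Run Player.* Every $s\in\mathcal M$ maximizes $u_1(\cdot,b)$ given its marginal. By linear programming duality, there is $\psi$ such that $s(\theta)$ is supported on maximizers of $u_1(\theta,a,b)-\psi(a)$ for every $\theta$. Lower the price of each unused action until it attains the maximum for some $\theta$, and add a constant to all prices. This gives a vector in $\Psi(b)$ that *supports* $s$.

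Fix a monotone $\sigma$. Define promised payoffs recursively, starting from $v(\emptyset)=v_0=(v_-+v_+)/2$. Let $\tau(h)=\bar b$ if $v(h)\ge v_0$, and $\tau(h)=\underline b$ otherwise. Choose $\psi_h\in\Psi(\tau(h))$ supporting $\sigma(h)$, and set
$$v(h,a)=v(h)+\frac{1-\delta}{\delta}\,\big(v(h)-\psi_h(a)\big).$$
If $v(h)\in[v_0,v_+]$, the promise weakly falls. If $v(h)\in[v_-,v_0)$, it weakly rises. Each step has size $O(1-\delta)$, so $v$ stays in $[v_-,v_+]$ when $\delta$ is close to $1$. Finally,
$$(1-\delta)u_1(\theta,a,\tau(h))+\delta v(h,a)=v(h)+(1-\delta)\big[u_1(\theta,a,\tau(h))-\psi_h(a)\big].$$
Maximizing over $a$ and averaging over $\theta$ gives $v(h)$, and $\sigma(h)$ attains the maximum. So $v$ is a bounded solution of the Bellman equation, and $\sigma$ is a best response to $\tau$ at every history. ∎

*Proof of Proposition 1.* The price difference $\Delta=\psi(\text{Accommodate})-\psi(\text{Fight})$ ranges over $[y,1-x]$. If signal $c$ has probability $P$, the prices are $\psi(\text{Fight})=P(1-\Delta)$ and $\psi(\text{Accommodate})=P+(1-P)\Delta$. Cooperate has $P=p$, so $v_+=px$. Defect has $P=1-p$, so $v_-=1-px$. Stakes are high exactly when $px>1/2$, and Theorem 2 applies. ∎

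In the trust game, $\psi(L)-\psi(H)$ ranges over $[1,1+w]$ with trust and over $[1,1+z]$ without. The two prices sum to $3$ and $-1$, respectively. Hence $v_+=1-w/2$ and $v_-=z/2$. If $w+z<2$, never trusting is therefore rationalizable for small $\mu$ and large $\delta$.

### 5.2 Persuasion

Consider LW's prosecutor and judge. The defendant is guilty with probability $p<1/2$, and the judge prefers to convict when guilt is more likely than not. The prosecutor gains $1$ from a conviction and pays a lying cost $\varepsilon\in(0,1)$ for accusing an innocent defendant.

The commitment type accuses all guilty defendants, and enough innocent ones to make the total probability of accusation $\alpha\in[p,2p)$. Theorem 0 guarantees $\alpha-\varepsilon(\alpha-p)$. This approaches the Bayesian persuasion value $2p$ as $\alpha\to2p$ and $\varepsilon\to0$.

**Proposition 3.** *If $\mu p/\alpha+(1-\mu)p<1/2$, then always acquitting is rationalizable for every $\delta$ and $\varepsilon$. For any $\mu<1$, this condition holds when $\alpha$ is close to $2p$.*

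*Proof.* Consider strategies that depend only on the date. At each date the judge either follows the recommendation or acquits regardless. The prosecutor either accuses everyone, accuses no one, or is truthful.

Accusing everyone is a stage best response to following, and the other two rules are stage best responses to acquitting. So every such prosecutor strategy is a best response to such a judge strategy.

Conversely, fix a judge strategy and draw the prosecutor's rules independently across dates. At dates when he follows, mix truth-telling and accusing everyone so as to average $s^*$. At other dates, accuse everyone with probability $\alpha$ and no one otherwise. The posterior on commitment stays at $\mu$. Following is optimal at the first kind of date. At the second kind, guilt has probability $\mu p/\alpha+(1-\mu)p<1/2$ after an accusation and less after no accusation, so acquitting is optimal. ∎

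## 6 Discussion

A marginal reputation requires the short-run players to know, or to learn, the incentives that the rational type faces. Nash equilibrium supplies this knowledge. Theorem 1 shows how long it can take to learn, and Theorem 2 shows that common belief in rationality need not shorten the wait.

The results have several limits. Theorem 1 assumes perfect monitoring of actions, one commitment type, and pure short-run strategies, and its constant is sharp only in the stated iterated limit. Corollary 1 concerns the payoff from imitating $s^*$, whereas Propositions 1 and 3 bound the payoff from any strategy. We do not characterize the rationalizable strategies without high stakes. Finally, Proposition 2 relies on the long-run player not observing her opponents' actions, since these would reveal a misread sunspot. Theorem 2 and Proposition 3 do not rely on this, because there she best responds to a single pure strategy.

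## A Appendix: Omitted Proofs

### A.1 Proof of Lemma 1

Let $f(m,\zeta)=m/(1+\zeta m^\gamma)$ and $\chi=\zeta m^\gamma$. Then $\partial f/\partial m=(1+(1-\gamma)\chi)/(1+\chi)^2$, which is positive and decreasing in $\chi$. So $f$ is increasing and concave in $m$, and $\Phi_t$ is a concave function of the martingale $(m^i_t)_i$. Hence it is a supermartingale.

Fix a bad period with $M\le K$, drop time subscripts, and mark next period's values with $+$. Here $M>0$, since otherwise the forecast would be $s^*$. Expectations are over $a\sim\phi_b^*$, and constants in $O(\cdot)$ depend only on $\bar\ell$.

*The drift at a fixed $\zeta>0$.* Put $\chi_i=\zeta(m^i)^\gamma$, $f_i=f(m^i,\zeta)$, and
$$\omega_i=-\zeta\,\frac{\partial f_i}{\partial\zeta}=\frac{m^i\chi_i}{(1+\chi_i)^2}\le f_i,\qquad W=\sum_i\omega_i\le X.$$
Direct calculation gives
$$f(m^i\ell,\zeta)=\ell f_i-\omega_i\,\ell(\ell^\gamma-1)\frac{1+\chi_i}{1+\chi_i\ell^\gamma}.$$
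The coefficient multiplying $\omega_i$ lies between $\ell(1-\ell^{-\gamma})$ and $\ell(\ell^\gamma-1)$. Both equal $\gamma\ell\log\ell+O(\gamma^2)$, uniformly for $\ell\in[0,\bar\ell]$. Hence $R=X^+/X-1$ satisfies
$$R=e-\frac\gamma X\sum_i\omega_i\ell^i\log\ell^i+O(\gamma^2)\frac WX,\qquad\text{where } e(a)=\frac1X\sum_if_i\,(\ell^i(a)-1).$$
We have $\mathbb Ee=0$ and $\mathbb E\,\ell^i\log\ell^i=D_i:=\mathrm{KL}(\phi_b(s^i)\|\phi^*_b)$.

Since $0<1+R\le\bar\ell$, we have $\log(1+R)\le R-R^2/(2\bar\ell^2)$. Since $R=e+O(\gamma W/X)$ and $W\le X$, we also have $R^2\ge e^2/2-O(\gamma^2)W/X$. With $c=1/(4\bar\ell^2)$, it follows that
$$-\mathbb E\log\frac{X^+}{X}\ \ge\ \frac\gamma X\sum_i\omega_iD_i+c\,\mathbb Ee^2-O(\gamma^2)\frac WX.\tag{3}$$

*A change of variables.* Let $r=X(\zeta)/X(0)$. As $\zeta$ rises from $0$ to $\infty$, $r$ falls strictly from $1$ to $\underline r=\mu/(\mu+M)$, and
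$$\frac WX\frac{d\zeta}\zeta=-\frac{dr}r .$$
Define $s(r)=\sum_i\omega_is^i/W\in\mathcal C$ for $r\in(\underline r,1)$, and $s(r)=s^*$ otherwise. Then
$$\int_0^rs(r')\,dr'=\frac{\mu s^*+\sum_if_is^i}{X(0)}\qquad\text{for }r\in(\underline r,1].$$
In particular $\int_0^1s=\bar s$, so $b\in BR(\int_0^1s)$.

Let $\Delta(r)=\int_0^r(\phi_b(s(r'))-\phi^*_b)\,dr'$. For $r>\underline r$, its $a$-coordinate is $r\,\phi_b^*[a]\,e(a)$, so $\|\Delta(r)\|_2^2\le\mathbb Ee^2$. Also $\sum_i\omega_iD_i/W\ge I_b(s(r))$ by the definition of $I_b$. For $r\le\underline r$, both $\Delta(r)$ and $I_b(s(r))$ vanish.

Because $m^i\le K$, the lower endpoint $\zeta=\gamma/K$ corresponds to some $r\ge1/(1+\gamma)\geq1-\gamma$. Because $W\le X$, we have $d\zeta/\zeta\ge|dr|$. Integrating (3) against $d\zeta/(\gamma\zeta)$ therefore gives
$$\Phi-\mathbb E\Phi^+\ge\int_0^{1-\gamma}I_b(s(r))\frac{dr}r+\frac c\gamma\int_0^{1-\gamma}\|\Delta(r)\|_2^2\,dr-O(\gamma)\log\Big(1+\frac K\mu\Big).\tag{4}$$

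*The limit as $\gamma\to0$.* The last term in (4) vanishes. Suppose the lemma fails. Then there are $J''<J$, an action $b\notin BR(s^*)$, numbers $\gamma_n\to0$, and measurable $s_n:[0,1]\to\mathcal C$ with $b\in BR(\int s_n)$, for which the first two terms in (4) sum to at most $J''$.

Pass to a subsequence converging weakly in $L^2$ to some $s$. Since $\mathcal C$ is closed and convex, $s$ takes values in $\mathcal C$, and $b\in BR(\int s)$. The functions $\Delta_n$ converge boundedly and pointwise to the function $\Delta$ associated with $s$. The second term forces $\Delta\equiv0$, so $s(r)\in\mathcal C_b$ almost everywhere.

For each $r_1<1$, the functional $\int_0^{r_1}I_b(s(r))\,dr/r$ is convex, and it is lower semicontinuous in $L^2$ by Fatou's lemma. It is therefore weakly lower semicontinuous, and is at most $J''$ at $s$. Letting $r_1\to1$ gives $J(b)\le J''<J$, a contradiction. ∎

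### A.2 Proof of Lemma 2

Take a path $s(\cdot)$ that is feasible in Definition 2 and costs less than $J(b)+\eta/3$. Section 4.2 gave a path of finite cost whose integral has $b$ as its unique best response. Mix $s(\cdot)$ with that path, putting small weight on the latter. By convexity of $I_b$, the new path costs less than $J(b)+\eta/2$, and $b$ is the unique best response to its integral. Call the new path $s(\cdot)$.

Let $s_j\in\mathcal C_b$ be its average on $[q^{j+1},q^j]$. By Jensen's inequality, and since $r\le q^j$ on this interval,
$$I_b(s_j)\le\frac1{1-q}\int_{q^{j+1}}^{q^j}I_b(s(r))\frac{dr}r .$$
As $\log(1/q)/(1-q)\to1$ when $q\to1$, the bound on $S$ holds for $q$ near $1$ and every $k$. Finally, $\hat s\to\int_0^1s$ as $k\to\infty$, so $b$ is the unique best response to $\hat s$ for large $k$. ∎

### A.3 Proof of Lemma 3

Treat the lists as random and independent of the actions. Fix $g$, $t$, $j$, and one coordinate $Y^i\in[0,1]$ of $s_t^i$, for $i$ in group $g+j$.

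Conditional on the actions, the pairs $(L^i_t,Y^i)$ are i.i.d. across members, and $L^i_t$ is independent of $Y^i$. Each factor of $L_t^i$ has conditional mean $1$, because each lottery has its mean in $\mathcal C_b$. So $L_t^iY^i$ has conditional mean equal to the corresponding coordinate of $s_j$.

Let $\Lambda=e^{n(S+\eta/2)}$. Conditional on the actions, the group average of $L^i_tY^i\mathbf 1\{L^i_t\le\Lambda\}$ has variance at most $\Lambda/N'\le e^{-n\eta/2}$.

Next, $\mathbb E[L^i_t\mathbf 1\{L^i_t>\Lambda\}]$ is the probability that $L^i_t>\Lambda$ when each action is instead drawn from $\phi_b(s^i_{t'})$. Under that law, $\log L^i_t$ is a sum of at most $kn$ independent terms, which are bounded because the lotteries are finite. A group uses each lottery for at most one phase, so the sum has mean at most $nS$. By Hoeffding's inequality, the probability is at most $e^{-c'n}$ for some $c'>0$.

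The expected absolute error in the chosen coordinate is therefore at most $e^{-n\eta/4}+2e^{-c'n}$. For fixed $\mu$ there are $O(n)$ choices of $g$, $t$, $j$, and coordinate, so the expected sum of all the errors tends to zero. Some realization of the lists does at least as well as this expectation. Markov's inequality, applied to the actions, completes the proof. ∎
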